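# Online Individualized Treatment Selection without Model Assumptions: Exact Limits and Minimax Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Individuals arrive one at a time, and each reveals only the outcome of the option assigned. We ask how many can be treated when at most a fraction $\alpha$ of the treatments may be false discoveries and this guarantee may not rest on a model. A treatment is a false discovery if its outcome does not exceed a comparator: the individual's own unobserved control outcome, or a conditional quantile or mean of the control outcome. For each comparator we determine the largest attainable treatment rate. We attain it with a procedure that has finite-sample false discovery rate control under every i.i.d. law. Under arbitrary drift, it stays within a nearly logarithmic number of errors of its budget at all times. When the outcome distributions are $s$-Hölder in $d$ covariates, it treats at most $\tilde O(T^{\max\{2/3,\,(s+d)/(2s+d)\}})$ fewer of the $T$ individuals than the oracle, without knowing $s$. This rate is minimax optimal up to logarithms, with no side condition on nuisance estimation. If the guarantee must also hold for populations that react to earlier assignments, the minimax rate rises to $T^{(2s+d)/(3s+d)}$.

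## 1. Introduction

Clinics and online platforms often decide, as each person arrives, whether to give a treatment or keep the default. A good average outcome does not rule out that many of the treated gained nothing. It is therefore natural to cap the fraction of treatments that fail, and to treat as many people as the cap allows.

Gu, Zhao, Sun and Xia (2026) cast this as an online false discovery rate (FDR) problem. They count a treatment as a failure when its outcome does not exceed a covariate-specific summary of the control distribution, called the control reference. Their procedure, PAITS, has FDR tending to $\alpha$ when the stream is i.i.d. and the nuisance functions are smooth and consistently estimated. It is minimax optimal among procedures obliged to estimate those functions uniformly well. They leave open finite-sample control, changing distributions, and optimality under weaker learning requirements.

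A more basic question lies behind these three. The control reference stands in for what the individual would have experienced without treatment, and the smoothness needed to estimate it cannot be verified. What can be promised with no model, in particular about the individuals' own treatment effects, and how many treatments does the promise cost? We answer the first question exactly and the second up to logarithmic factors.

### 1.1 Related Work

The probability that an individual benefits is only partially identified. Its sharp bounds are due to Makarov (1982) and Rüschendorf (1982); see Fan and Park (2010) and Kallus (2022) for treatment effects. Ji, Lei and Spector (2023) showed that any estimated dual solution gives valid inference on such bounds in a randomized experiment, and Fava (2024) developed a related method for Makarov bounds. Our certificates use this weak-duality idea. Li et al. (2023) and Jin and Egami (2026) learn policies under harm constraints, the latter with distribution-free guarantees. These papers start from a given sample. In our problem the sample must be bought by withholding treatment, and its design determines the rate.

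Alpha-investing (Foster and Stine, 2008) introduced error budgets that are earned and spent over time. Ao et al. (2024) study lost discoveries and safety buffers when the local null probabilities are observed. Here neither those probabilities nor the errors are ever observed. Our impossibility argument hides a latent variable inside a nonatomic covariate, a device used by Barber (2020) and Medarametla and Candès (2021).

Nonparametric contextual bandits are studied by Perchet and Rigollet (2013) and Hu, Kallus and Mao (2022). In that problem, adaptation to unknown smoothness is impossible in general (Gur, Momeni and Wager, 2022). The exponent $2/3$ is familiar from partial monitoring (Cesa-Bianchi, Lugosi and Stoltz, 2006). Our experimental design adapts the telescoping sum of multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). One of our lower bounds uses the moment-matching method of Lepski, Nemirovski and Spokoiny (1999).

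### 1.2 Contributions and paper organization

First, we identify the oracle for model-free selection. It thresholds an explicit *certifiable risk* $\bar\ell(x)$ in place of the local null risk. The formulas show that replacing the individual's control outcome by a mean or quantile reference never raises the attainable treatment rate.

Second, we construct Certified and Audited Treatment Selection (CATS). Its error guarantees hold in finite samples and need no smoothness, density or consistency assumption. It attains the oracle rate under every nondegenerate i.i.d. law.

Third, we determine the minimax number of lost treatments over $s$-Hölder laws, up to logarithmic factors.

| Error control is required under | Lost treatments |
|---|---|
| every i.i.d. law | $T^{\max\{2/3,\ (s+d)/(2s+d)\}}$ |
| every drifting population | $T^{\max\{2/3,\ (s+d)/(2s+d)\}}$ |
| every population that reacts to past assignments | $T^{(2s+d)/(3s+d)}$ |

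One procedure attains the first two rows for all $s$ at once. Protection against drift and ignorance of $s$ therefore cost only logarithms, while protection against a reacting population costs a power of $T$.

Section 2 defines the problem and the oracle. Section 3 presents CATS, Section 4 states the results, and Section 5 concludes. Proofs are in the appendices.

## 2. Problem Formulation and Performance Criteria

### 2.1 Individualized treatment assignment

Unit $t\le T$ has covariates $X_t\in[0,1]^d$ and real potential outcomes $Y_t(0),Y_t(1)$, drawn from a law $P_t$. The procedure sees $X_t$, chooses $A_t\in\{0,1\}$ using past data and private randomness, and observes $Y_t=Y_t(A_t)$. As in Gu et al. (2026), it starts with a historical trial of $n_{\rm hist}\ge1$ units, each treated with known probability $\pi\in(0,1)$. We consider three nested classes of environments.

- **Stationary.** Historical and online units are i.i.d. from an arbitrary law $P$.
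- **Drifting.** The laws $P_1,\dots,P_T$ are arbitrary but fixed in advance. Online units are independent of one another and of the historical data, which are arbitrary. Point masses are allowed, so every fixed list of individuals is included.
- **Reactive.** The law $P_t$ may also depend on the historical data, on earlier units and assignments, and on the environment's own random numbers.

Write $F_0(\cdot\mid x)$ and $F_1(\cdot\mid x)$ for the conditional distribution functions of the potential outcomes. The null indicator $E_t$ is one of the following.

- **(C)** $E_t=\mathbf 1\{Y_t(1)\le Y_t(0)\}$.
- **(Q)** $E_t=\mathbf 1\{Y_t(1)\le b_0(X_t)\}$, where $b_0(x)=\inf\{y:F_0(y\mid x)\ge\tau\}$ for a fixed $\tau\in(0,1)$.
- **(M)** The same with $b_0(x)=\mathbb E\{Y(0)\mid X=x\}$. In this case control outcomes are assumed to lie in $[0,1]$.

References are computed under $P_t$. Every result below holds for each of the three nulls.

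### 2.2 False discovery rate control and regret

Let
$$R_t=\sum_{i\le t}A_i,\qquad V_t=\sum_{i\le t}A_iE_i,\qquad \mathrm{FDP}_t=\frac{V_t}{R_t\vee1},\qquad \mathrm{FDR}_t=\mathbb E\,\mathrm{FDP}_t .$$
The *surplus* of a set of rounds is the sum of $A_t(\alpha-E_t)$ over that set.

A *certificate* is a function $g$ in the countable family $\mathcal G$ given in the table below, with $c$ and $k$ rational. Put $f_g=(1-g)_+$ and
$$r_g(x)=\mathbb E\{f_g(Y(1))+g(Y(0))\mid X=x\},\qquad \bar\ell(x)=\inf_{g\in\mathcal G}r_g(x).\tag{1}$$

| Null | $g(y)$ | $r_g(x)$ |
|---|---|---|
| (C) | $\mathbf 1\{y>c\}$ | $F_1(c\mid x)+1-F_0(c\mid x)$ |
| (Q) | $\mathbf 1\{y>c\}/(1-\tau)$ | $F_1(c\mid x)+\{1-F_0(c\mid x)\}/(1-\tau)$ |
| (M) | $(y-k)_+/(c-k)$, $0\le k<c$ | $\frac1{c-k}\big[\int_k^cF_1(y\mid x)\,dy+\int_k^\infty\{1-F_0(y\mid x)\}\,dy\big]$ |

By right-continuity, real parameters give the same infimum. Letting $c\to\infty$ shows that $\bar\ell\le1$. Under (C), $\bar\ell$ is the conditional Makarov bound. Under (Q) and (M), the table shows that $\bar\ell$ is at least the Makarov bound.

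The next lemma says that $\bar\ell(x)$ is the largest null probability that an unobserved covariate $z$ could produce.

**Lemma 1 (Sharpness of the certifiable risk).** *(a) For every law, $\mathbb P(E=1\mid X)\le\bar\ell(X)$.*

*(b) For every law and $\varepsilon>0$, there are conditional laws $\mathsf P_z(\cdot\mid x)$ of $(Y(0),Y(1))$, measurable in $x$ and $z\in(0,1)$, with two properties. Their average over $z$ has marginals $F_0(\cdot\mid x)$ and $F_1(\cdot\mid x)$. Their null probabilities, each computed with the reference of $\mathsf P_z$, average to at least $\bar\ell(x)-\varepsilon$.*

A *rule* is a function $a(x,\zeta)\in\{0,1\}$, where $\zeta$ is an independent uniform variable. For a stationary law $P$, define
$$\theta(a)=\mathbb E\,a(X,\zeta),\qquad \mu(a)=\mathbb E[a(X,\zeta)\{\alpha-\bar\ell(X)\}],\qquad H(P)=\sup\{\theta(a):\mu(a)\ge0\}.$$
Theorems 2 and 3 show that $H(P)$ is the largest attainable treatment rate. We measure regret by the number of lost treatments,
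$$\mathrm{Reg}_T(P)=\mathbb E\{TH(P)-R_T\}_+ .$$
This loss is of first order in a cutoff error, whereas the gap-weighted regret of Gu et al. (2026) is of second order. Inequality (15) shows that, on our Hölder classes, it also controls the gap-weighted regret defined from $\bar\ell$.

## 3. Certified and Audited Treatment Selection

Assume $T\ge\max(100,1/\alpha)$. Let $m$ be a power of two with $2\le m\le\min(\log T,T^{1/d})$, and with $m\ge1/(1-\tau)$ under (Q). It may grow arbitrarily slowly with $T$. Set
$$\Lambda=10\log T,\qquad \kappa=m^5\Lambda,\qquad \eta=1/(6m).$$
Let $\mathcal G_m$ contain the certificates bounded by $m$ on the range of $Y(0)$. This is a restriction only under (M).

Each unit receives independent private variables $\zeta_t,U_t\sim\mathrm{Unif}(0,1)$ and a fair coin $Z_t\in\{0,1\}$. To *randomize* unit $t$ is to set $A_t=Z_t$. The score
$$e_t(g)=2Z_tf_g(Y_t(1))+2(1-Z_t)g(Y_t(0))\in[0,2m],\qquad g\in\mathcal G_m,$$
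is defined for every unit and has conditional mean $r_g(X_t)$. It is observed when the unit is randomized.

CATS runs in stages. Each stage has a reserve phase that earns surplus, a pilot that produces candidate rules, and a selection phase that applies and audits them.

### 3.1 Certificate estimation and candidate rules

Given a set of units in a cube, regress $e_t(g)$ on polynomials in $X_t$ of degree at most $q$. Use minimum-norm least squares, with fit zero for an empty set. Call the fit $\hat r_g$. Put $\hat\ell(x)=\inf_{g\in\mathcal G_m}\hat r_g(x)$. Let $\hat g_x$ be the first certificate, in a fixed enumeration of $\mathcal G_m$, that comes within $1/T$ of this infimum.

The pilot randomizes $n$ consecutive units. For each dyadic $h\le1$ with $h^d\ge1/T$, we fit separately on the cubes of side $h$ and obtain $\hat\ell_h$ and $\hat g^h$. The family $\Pi$ consists of the empty rule, the start-up rule $a^0$ of Section 3.3, and all rules
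$$\mathbf 1\{\hat\ell_h(x)+\zeta/T\le\lambda\},\qquad \lambda\in\{0,T^{-2},2T^{-2},\dots,2\}.$$

### 3.2 Randomized multilevel audits

Fix $a\in\Pi$ and a time interval $I$ in the selection phase. Write
$$a_t=a(X_t,\zeta_t)\mathbf 1\{t\in I\},\qquad N(a,I)=\sum_ta_t,\qquad v(a,I)=\sum_ta_t\bar\ell_t(X_t),$$
where $\bar\ell_t$ is the certifiable risk of $P_t$. The audit bounds $v(a,I)$ from above.

Let $J=\lfloor\frac13\log_2T\rfloor$ and $p_j=2^{j-J}$ for $0\le j\le J$. Thus $T^{-1/3}\le p_0<2T^{-1/3}$ and $p_J=1$. For a set $B$ of at most $b$ units, a fraction $p$ and certificates $g_t$, the basic bound is
$$u=\sum_{t\in B}a_t\frac{\mathbf 1\{U_t\le p\}}{p}\,e_t(g_t)+\Lambda^2\sqrt{b/p}.\tag{2}$$

**Direct bounds.** Randomize every unit with $U_t\le p_0$. Evaluate (2) with $B=I$, $b=T$ and $p=p_0$. Do this once with the start-up certificates $g_t=g^0_{X_t}$, and once for each $h$ with $g_t=\hat g^h_{X_t}$.

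Direct bounds inherit the pilot's error. Their total cost is about $n+Tn^{-s/(2s+d)}$, which is at best $T^{(2s+d)/(3s+d)}$. To do better, we learn accurate certificates only in a few privately chosen places. We then estimate how much such certificates *would have* lowered the bound everywhere else.

**Multilevel bounds.** For each dyadic $h$ with $T^{-1}\le h^d\le T^{-1/3}$, put $b=\lceil Th^d\rceil$. Cut the arrivals in each cube of side $h$ into consecutive blocks of $b$ units. Give each block $B$ an independent private level $J_B\in\{0,\dots,J\}$ with $\mathbb P(J_B\ge j)=2^{-j}$. Randomize the units of $B$ that have $U_t\le p_{J_B}$.

For $t\in B$ and each $j\le J$, let $g_{j,t}$ be the certificate at $X_t$ fitted from the earlier units $i\in B$ with $U_i\le p_j$. Let $u_{j,B}$ be (2) with $p=p_j$ and $g_t=g_{j,t}$. It is defined for every $j$, but is guaranteed to be observable only for $j\le J_B$. Set
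$$\bar u_{j,B}=\min(b,u_{0,B},\dots,u_{j,B}),\qquad \Delta_{j,B}=\min\Big\{\bar u_{j-1,B}-\bar u_{j,B},\ \Lambda^3\sqrt{b/p_j}\Big\},\tag{3}$$
$$\hat v_h=\sum_{B:\,B\cap I\ne\emptyset}\Big(\bar u_{0,B}-\sum_{j=1}^{J_B}2^j\Delta_{j,B}\Big)+\Lambda^5T^{2/3}.\tag{4}$$
Higher levels are rarer, but their corrections are smaller. As a result, every level has the same variance bound and the same order of cost.

Let $\hat v(a,I)$ be the smallest of all direct and multilevel bounds. The *certified surplus*
$$S(a,I)=\alpha N(a,I)-\hat v(a,I)-\Lambda\sqrt T$$
is available at the end of $I$ for every $a\in\Pi$, whichever rule was actually used.

### 3.3 The error reserve and adaptive rule selection

**Start-up.** A *step pair* $(a,g)$ specifies, on each cube of side $1/m$, a treatment probability $\bar a(x)\in\{0,1/m,\dots,1\}$ and a certificate $g_x\in\mathcal G_m$. Its rule is $a=\mathbf 1\{\zeta\le\bar a(x)\}$, and its certified drift is
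$$\mu(a,g)=\mathbb E[\bar a(X)\{\alpha-r_{g_X}(X)\}].$$
Let $\hat\theta(a)$ and $\hat\mu(a,g)$ be the historical averages of
$$\bar a(X)\qquad\text{and}\qquad \bar a(X)\Big\{\alpha-\frac{A}{\pi}f_{g_X}(Y)-\frac{1-A}{1-\pi}g_X(Y)\Big\}.$$
Put $\delta_{\rm h}=2m^{d+1}\{\pi(1-\pi)\}^{-1}\sqrt{\Lambda/n_{\rm hist}}$. Choose $(a^0,g^0)$ to maximize $\hat\theta$ subject to $\hat\mu\ge1/m+\delta_{\rm h}$.

**Reserve phase.** Assign $A_t=a^0(X_t,\zeta_t)\mathbf 1\{U_t>1/m\}$. With $g=g^0_{X_t}$, record
$$\xi_t=a^0(X_t,\zeta_t)\big[\mathbf 1\{U_t>1/m\}\{\alpha-f_g(Y_t)\}-\mathbf 1\{U_t\le1/m\}(m-1)g(Y_t)\big].$$
After $k$ rounds of the phase, its balance is $W_k=\sum\xi_t-\eta k-\kappa$.

**Selection phase.** Use consecutive epochs $I_1,I_2,\dots$ with $|I_k|=2^k$. In epoch $k$, units that are not randomized follow a rule $a^{(k)}$. The first rule is empty. The rule $a^{(k+1)}$ maximizes $N(a,I_k)$ among those $a\in\Pi$ with $S(a,I_k)\ge0$, and is empty if there are none. The balance of the pilot and selection phase is
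$$W'_t=\sum_{k:\,I_k\text{ has begun}}S\big(a^{(k)},I_k\cap[1,t]\big)-\#\{\text{units randomized so far in this stage}\}.\tag{5}$$

> **Algorithm 1 (CATS).**
>
> 1. Compute $(a^0,g^0)$. If no step pair qualifies, treat nobody.
> 2. For stages $i=1,2,\dots$, until time $T$:
>    - Run a new reserve phase until $W\ge2^i+3\kappa$. If $W<-2\kappa$ occurs first, treat nobody thereafter.
>    - Run a new pilot, then a new selection phase with fresh audits. End the stage as soon as $W'<-2^i$.

CATS uses $n=\lceil T^{2/3}\rceil$ and $q=d-1$, so it has no smoothness parameter. *Direct CATS* omits the multilevel audits. For a given $s$, it uses $n=\lceil T^{(2s+d)/(3s+d)}\rceil$ and $q=\lceil s\rceil-1$.

## 4. Theoretical Guarantees

### 4.1 FDR control and regret bounds

**Theorem 1 (Model-free false discovery control).**

*(a) In every drifting environment, with probability at least $1-1/T$, both versions of CATS satisfy*
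$$V_t\le\alpha R_t+3\kappa\qquad\text{for all }t\le T.$$
*On the same event, $V_t\le\alpha R_t-1$ from the time the first reserve phase reaches its target.*

*(b) In every stationary environment, if $t_0=36m\kappa\le T$, both versions satisfy*
$$\mathbb E\Big[\max_{t_0\le t\le T}\mathrm{FDP}_t\Big]\le\alpha .$$

*(c) For direct CATS, part (a) holds in every reactive environment.*

Some additive allowance is unavoidable under drift. Lower the online treated outcomes until every null is true, and change nothing else. The probability of making at least one treatment is unchanged, and it now equals the FDR.

Assumptions enter only in the rates. Let $\mathcal H^s(L)$ consist of functions on $[0,1]^d$ whose partial derivatives up to order $r=\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $r$ are $(s-r)$-Hölder with constant $L$.

**Assumption 1 (Hölder model).** The covariate density lies in $[c_X,C_X]\subset(0,\infty)$. For every $y$, both $F_0(y\mid\cdot)$ and $F_1(y\mid\cdot)$ belong to $\mathcal H^s(L)$. Under (M), the infimum in (1) is unchanged when restricted to certificates with $g(1)\le m_0$.

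**Assumption 2 (Score regularity).** For some $\lambda^\star\in(\alpha,1]$ and all $\delta>0$,
$$\mathbb E[(\alpha-\bar\ell)\mathbf 1\{\bar\ell\le\lambda^\star\}]=0,\qquad \mathbb E(\alpha-\bar\ell)_+\ge\gamma,\qquad \mathbb P(|\bar\ell-\lambda^\star|\le\delta)\le\delta/\gamma .$$

Assumption 2 says that the constraint binds, that some units earn surplus, and that scores do not accumulate at the cutoff. Let $\mathcal P_s$ be the class of laws satisfying both assumptions with fixed constants $c_X,C_X,L,m_0$ and $\gamma>0$. Put
$$\rho_s=\max\Big\{\frac23,\frac{s+d}{2s+d}\Big\},\qquad \rho'_s=\frac{2s+d}{3s+d}>\rho_s .$$

**Theorem 2 (Regret).** *Suppose $m\to\infty$ and $n_{\rm hist}/(m^{2d+2}\log T)\to\infty$.*

*(a) For every law $P$ with $\mathbb P\{\bar\ell(X)<\alpha\}>0$, both versions have $\mathrm{Reg}_T(P)=o(T)$.*

*(b) For every $s>0$ and all large $T$, CATS has $\sup_{\mathcal P_s}\mathrm{Reg}_T\le C(\log T)^7T^{\rho_s}$.*

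*(c) For all large $T$, direct CATS has $\sup_{\mathcal P_s}\mathrm{Reg}_T\le C(\log T)^7T^{\rho'_s}$.*

Since $m$ can grow arbitrarily slowly, any historical sample with $n_{\rm hist}/\log T\to\infty$ suffices.

### 4.2 Exact limits and minimax regret

**Theorem 3 (Limit of model-free selection).** *Let $X$ be nonatomic under $P$. Consider any sequence of procedures, with historical samples of any size. The suprema below are over all stationary laws.*

*(a) If $\limsup_T\sup\mathrm{FDR}_T\le\alpha$, and $R_T/T$ converges in probability under $P$ to a constant $r$, then $r\le H(P)$.*

*(b) If $\sup\mathbb E(V_T-\alpha R_T)\le o(T)$, then $\limsup_T\mathbb E_PR_T/T\le H(P)$.*

The convergence condition in (a) excludes procedures that meet an FDR target by tossing one coin between treating many and treating none.

The limit can be severe. In simulation model M1 of Gu et al. (2026), outcomes are Gaussian with unit variance and mean shift $6x-3$ for $x\in[0,1]$. The Makarov bound is then at least $2\Phi(-3/2)\approx0.134$. At $\alpha=0.1$ we get $H(P)=0$ under (C). The same holds for the median reference, which in that model equals the mean reference. The positive treatment rate of PAITS there depends on trusting its smoothness assumption.

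Call a procedure *valid* on a class of environments if, over that class, either $\sup\mathrm{FDR}_T\le\alpha$ or $\sup\mathbb E(V_T-\alpha R_T)\le\sqrt T$. For large $T$ this asks much less than Theorem 1 provides.

**Theorem 4 (Regret lower bounds).** *Let $L\ge1$, $c_X\le1\le C_X$, $m_0\ge2$, $\gamma\le\min(\alpha,1-\alpha)/64$ and $n_{\rm hist}\le T^{2/3}$. There is $c_1>0$ such that the following hold for all large $T$.*

*(a) Every procedure valid on stationary environments has $\sup_{\mathcal P_s}\mathrm{Reg}_T\ge c_1(\log T)^{-3/2}T^{\rho_s}$. Under (C), validity on $\mathcal P_s$ alone implies this bound.*

*(b) Every procedure valid on reactive environments has $\sup_{\mathcal P_s}\mathrm{Reg}_T\ge c_1T^{\rho'_s}$.*

Theorems 1, 2 and 4 together give the following.

**Corollary 1 (Minimax optimality).** *Under the conditions of Theorem 4, let $n_{\rm hist}/\log T\to\infty$. Up to logarithmic factors, the minimax regret over $\mathcal P_s$ is $T^{\rho_s}$ under stationary or drifting validity, and $T^{\rho'_s}$ under reactive validity. CATS attains the first rate for all $s>0$ simultaneously.*

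## 5. Conclusion

The certifiable risk determines how many individuals can be treated under a model-free guarantee, including a guarantee on their own treatment effects. Multilevel audits reach this limit at the minimax rate while remaining valid under arbitrary drift. They rely on the population being unaffected by the choice of where to audit, and Theorem 4(b) shows that no procedure keeps this rate once the population can react.

The results are theoretical. The horizon is known, and the constants and logarithmic margins are too conservative for practical use. Power is established only for stationary streams, and the rates for the mean reference require bounded certificates. Sharper margins and power guarantees under drift remain open.

## Appendix A. Proofs of the Theoretical Results

The constants $C$ and $c_1$ may change from line to line. They depend only on $\alpha,\tau,\pi,d,s$ and the class constants. We use three facts repeatedly.

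First, each $g\in\mathcal G_m$ satisfies
$$f_g(y)=\int\mathbf 1\{y\le c\}\,\nu(dc),\qquad g(y)=\int\mathbf 1\{y>c\}\,\nu'(dc),\tag{6}$$
the second identity holding on the range of $Y(0)$. Here $\nu$ is a probability measure and $\nu'$ has mass at most $m$. They are point masses under (C) and (Q), and uniform measures under (M).

Second, suppose martingale differences are bounded above by $M$ and their conditional variances sum to at most $\sigma^2$. By Freedman (1975), their sum exceeds
$$\sigma\sqrt{2\Lambda}+M\Lambda\tag{7}$$
with probability at most $e^{-\Lambda}=T^{-10}$.

Third, for $A\in\{0,1\}$ and real $\ell,\lambda$,
$$A(\ell-\alpha)=(\lambda-\alpha)A-(\lambda-\ell)_++|\ell-\lambda|\,\big|A-\mathbf 1\{\ell\le\lambda\}\big|.\tag{8}$$

### A.1 Certifiable risk

**Proof of Lemma 1.** We suppress $x$.

(a) Under (C), $E\le\mathbf 1\{Y(1)\le c\}+\mathbf 1\{Y(0)>c\}$. Under (Q) and (M), monotonicity of $g$ gives $E\le f_g(Y(1))+\min\{g(b_0),1\}$. The last term is at most $\mathbb Eg(Y(0))$. Under (Q) this holds because $b_0>c$ implies $F_0(c)<\tau$. Under (M) it follows from Jensen's inequality. Take expectations and then the infimum over $g$.

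(b) In all cases, let $Y(1)=F_1^{-1}(z)$ under $\mathsf P_z$.

Take $\tau'=0$ under (C), and $\tau'<\tau$ close to $\tau$ under (Q). Then
$$l=\inf_c\Big\{F_1(c)+\frac{1-F_0(c)}{1-\tau'}\Big\}\in[\bar\ell-\varepsilon,1].$$
Let $z'=z+1-l\pmod 1$ and $b_z=F_0^{-1}\{\tau'+(1-\tau')z'\}$. Under $\mathsf P_z$, let $Y(0)=b_z$ with probability $1-\tau'$, and $Y(0)=F_0^{-1}(\tau'z')$ otherwise. Define $\mathsf P_z$ arbitrarily when $z'=0$. The averaged marginals are correct.

The comparator under $\mathsf P_z$ is $b_z$. Indeed, it equals $Y(0)$ under (C), and it is the $\tau$-quantile under (Q) because $\tau'<\tau$. If $z<l$, then $1-F_0(b_z)\le(1-\tau')(l-z)$. The definition of $l$ gives $F_1(b_z)\ge z$, so $Y(1)\le b_z$. Thus the null holds for every $z<l$.

Under (M), let $l=\bar\ell$ and $\tilde y(z)=\{F_1^{-1}(z)\}_+\mathbf 1\{z\le l\}$. For uniform $z$ and $k\ge0$,
$$\mathbb E(\tilde y-k)_+=\int_k^\infty\{l-F_1(y)\}_+dy=\sup_{c>k}\int_k^c\{l-F_1(y)\}\,dy\le\mathbb E\{Y(0)-k\}_+ .$$
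The last step is $l\le r_g$. Both variables are nonnegative, so the inequality extends to $k<0$. Hence $\tilde y$ is below $Y(0)$ in increasing convex order.

We now use the measurable form of Strassen's theorem (Leskelä and Vihola, 2017, Theorem 1.3(ii)). It states that two kernels with finite means, ordered in this way for every $x$, have a coupling kernel that is a submartingale for every $x$. This gives a coupling with $\mathbb E\{Y(0)\mid\tilde y\}\ge\tilde y$. Under $\mathsf P_z$, draw $Y(0)$ from its conditional law given $\tilde y=\tilde y(z)$. For almost every $z\le l$, the reference is at least $\tilde y(z)\ge Y(1)$. ∎

### A.2 Proof of Theorem 1

**Lemma 2 (Start-up and reserve).** *Each of the following fails with probability at most $T^{-10}$.*

*(a) In a stationary environment, $|\hat\theta-\theta|\le\delta_{\rm h}$ and $|\hat\mu-\mu|\le\delta_{\rm h}$ for all step pairs.*

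*(b) In a reactive environment, the surplus of a given reserve phase is at least $W_k$ after each round $k$.*

*(c) In a stationary environment with $\mu(a^0,g^0)\ge1/m$, a given reserve phase has $W_k\ge\eta k-2\kappa$ for all $k$.*

*Proof.* (a) For each of the $m^d\le T$ cubes $Q$, consider the events $\{X\in Q\}$, $\{X\in Q,A=1,Y\le c\}$ and $\{X\in Q,A=0,Y>c\}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, all their historical frequencies are accurate to $\sqrt{\Lambda/n_{\rm hist}}$, except with probability $6Te^{-2\Lambda}$. Apply (6) and sum over cubes.

(b) Given the past, $P_t$, $X_t$ and $\zeta_t$, the mean of $\xi_t$ is $(1-1/m)a^0(X_t,\zeta_t)\{\alpha-r_g(X_t)\}$. By Lemma 1(a), $\xi_t-A_t(\alpha-E_t)$ has nonpositive conditional mean. It lies in $[-m(m-1),1]$, an interval of length at most $m^2$. By Hoeffding's lemma and Ville's inequality, its partial sums ever exceed $\eta k+\kappa$ with probability at most $\exp(-8\eta\kappa/m^4)\le e^{-\Lambda}$.

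(c) Now $\mathbb E\xi_t\ge1/(2m)=3\eta$. Apply the same inequality to $3\eta-\xi_t$. ∎

**Lemma 3 (Validity of the audit).** *Consider a given selection phase in a drifting environment. With probability at least $1-T^{-2}$, for all $a\in\Pi$ and all intervals $I$ in the phase,*
$$v(a,I)\le\hat v(a,I),\qquad S(a,I)\le\sum_ta_t(\alpha-E_t).$$
*For direct CATS this also holds in reactive environments.*

*Proof.* Condition on the past at the start of the phase, and fix $a$ and $I$. In a drifting environment the units do not depend on the assignments, so we may define all audit quantities as if the phase lasted until $T$. In a reactive environment, stop all sums when the phase ends.

*The bounds (2).* Each certificate is determined by earlier units and $X_t$. Each summand is therefore nonnegative, with conditional mean in $[a_t\bar\ell_t(X_t),2m]$ and conditional second moment at most $4m^2/p$. For blocks we first condition on all covariates, which fixes the blocks and leaves the outcomes independent. Apply (7) to the lower tail. Since $2m\sqrt{2\Lambda b/p}+2m\Lambda\le\Lambda^2\sqrt{b/p}$, we obtain
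$$u\ge v_B:=\sum_{t\in B}a_t\bar\ell_t(X_t).$$
This handles the direct bounds. As $v_B\le b$, it also gives
$$v_B\le\bar u_{J,B}\le\bar u_{0,B}-\sum_{j=1}^J\Delta_{j,B}.\tag{9}$$

*The levels.* Condition on all units and all $(\zeta_t,U_t,Z_t)$. The $\Delta_{j,B}$ are then fixed, and the levels remain independent with their original law. This is the step that fails in a reactive environment.

There are at most $h^{-d}+T/b\le3T/b$ blocks, and $b\le2T^{2/3}$. For fixed $j$, consider the centered variables $(2^j\mathbf 1\{J_B\ge j\}-1)\Delta_{j,B}$. By the cap in (3), their variances sum to at most
$$\frac{3T}{b}\cdot2^j\cdot\frac{\Lambda^6b}{p_j}=\frac{3\Lambda^6T}{p_0}\le3\Lambda^6T^{4/3}.$$
Their absolute values are at most $\Lambda^3\sqrt{bp_j}/p_0\le2\Lambda^3T^{2/3}$. By (7), their sum has absolute value at most $5\Lambda^4T^{2/3}$. Since $J\le\Lambda/20$,
$$\Big|\sum_B\sum_{j=1}^J(2^j\mathbf 1\{J_B\ge j\}-1)\Delta_{j,B}\Big|\le\Lambda^5T^{2/3}.\tag{10}$$
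Together with (4) and (9), this gives $\hat v_h\ge v$.

Finally, Lemma 1(a) and (7) give $\sum a_tE_t\le v+\Lambda\sqrt T$, which yields the second claim. Over all rules, intervals, bandwidths, blocks and levels, we have used (7) at most $10T^5(1+\log_2T)^3\le T^8$ times. ∎

**Proof of Theorem 1.** Reaching the reserve target of stage $i$ requires $2^i\le T$, so at most $1+\log_2T$ stages begin. All applicable conclusions of Lemmas 2 and 3 therefore hold in all stages with probability at least $1-1/T$. We work on this event.

A reserve round is played only if the preceding balance is at least $-2\kappa$, and one round lowers the surplus by at most one. So the surplus of a reserve phase never falls below $-2\kappa-1$. When the phase reaches its target, its surplus is at least $2^i+3\kappa$.

Randomizing a unit changes the surplus by at most one, relative to following the current rule or, in the pilot, to not treating. By Lemma 3 and (5), the surplus of the pilot and selection phase is at least $W'_t$. By the stopping rule, it never falls below $-2^i-1$.

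Thus every stage whose reserve has reached its target has surplus at least $3\kappa-1$ from then on. The total surplus is always at least $-2\kappa-1\ge-3\kappa$. After the first target is reached, it is at least $(3\kappa-1)-(2\kappa+1)\ge1$. This proves (a) and (c).

For (b), Lemma 2(a) shows that either nobody is treated or $\mu(a^0,g^0)\ge1/m$. In the second case, Lemma 2(c) shows that the first target is reached within $\lceil(2+5\kappa)/\eta\rceil\le t_0$ rounds. In both cases $\max_{t\ge t_0}\mathrm{FDP}_t\le\alpha-1/T$ on our event. Its complement contributes at most $1/T$. ∎

### A.3 Regret bounds

**Lemma 4 (Accuracy of the audit).** *Consider a given selection phase in a stationary environment, and let $T$ be large. With probability at least $1-CT^{-2}$, the following hold for all $a\in\Pi$ and all $I$.*

*(a) $N(a,I)$ is within $\Lambda\sqrt T$ of $|I|\theta(a)$, and $\alpha N(a,I)-v(a,I)$ is within $\Lambda\sqrt T$ of $|I|\mu(a)$.*

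*(b) The audits randomize at most $C\Lambda^2T^{2/3}$ units.*

*(c) Each direct bound is at most $\sum_ta_tr_{g_t}(X_t)+C\Lambda^2T^{2/3}$.*

*(d) For CATS, if $P\in\mathcal P_s$ with $s\le d$, then $\hat v(a,I)\le v(a,I)+C\Lambda^5T^{\rho_s}$.*

*Proof.* We take union bounds as in Lemma 3. Part (a) is Hoeffding's inequality.

For (b), fix $h$ and condition on the covariates. The numbers of units that different blocks randomize are independent and at most $2T^{2/3}$. Their means sum to at most $T\sum_j2^{-j}p_j=(J+1)p_0T$. By (7), their total is at most $C\Lambda T^{2/3}$. The same bound holds for the units with $U_t\le p_0$. Sum over $h$.

Applying (7) to the upper tail of (2) gives
$$u\le\sum_{t\in B}a_tr_{g_t}(X_t)+C\Lambda^2\sqrt{b/p}\qquad\text{whenever }bp\ge1.\tag{11}$$
This proves (c).

For (d), take the dyadic $h$ in $(T^{-1/(2s+d)}/2,\ T^{-1/(2s+d)}]$. It is one of the audited bandwidths because $s\le d$. It has $b\asymp T^{2s/(2s+d)}$ and $h^s\le Cb^{-1/2}$.

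Extend the stream beyond $T$. Successive arrivals in a cube are then i.i.d. from the conditional law on that cube. For the $i$th unit $t$ of a block, $g_{j,t}$ is fitted from a $\mathrm{Bin}(i-1,p_j)$ number of units, selected independently of their values. By Chernoff's bound, this number is at least $p_j(i-1)/2$ whenever $p_j(i-1)\ge8\Lambda$. Lemma 8 gives
$$r_{g_{j,t}}(X_t)-\bar\ell(X_t)\le Cm\big\{h^s+\sqrt{\Lambda/(p_ji)}\big\}.$$
When $p_j(i-1)<8\Lambda$, the same bound holds because $r_g\le2m$. Sum over $i\le b$ and use (9) and (11) to get
$$v_B\le\bar u_{j,B}\le v_B+C\Lambda^2\sqrt{b/p_j}.$$
If $bp_j<1$, the upper bound holds anyway, since $\bar u_{j,B}\le b<\sqrt{b/p_j}$.

It follows that $\bar u_{j-1,B}-\bar u_{j,B}\le C\Lambda^2\sqrt{b/p_j}$. For large $T$ the cap in (3) is therefore inactive, and the corrections telescope. By (10),
$$\hat v_h\le\sum_B\bar u_{J,B}+2\Lambda^5T^{2/3}\le v+C\Lambda^2T/\sqrt b+2\Lambda^5T^{2/3}.$$
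Since $T/\sqrt b\asymp T^{(s+d)/(2s+d)}$, this proves (d). ∎

Under Assumption 2, put $a^\star=\mathbf 1\{\bar\ell\le\lambda^\star\}$. Taking expectations in (8) gives
$$(\lambda^\star-\alpha)\{\theta(a^\star)-\theta(a)\}=\mu(a)+\mathbb E\big[|\bar\ell-\lambda^\star|\,|a-a^\star|\big].\tag{12}$$
Hence $H(P)=\theta(a^\star)\ge\gamma$. Also $\lambda^\star-\alpha\ge\mathbb E[(\bar\ell-\alpha)_+a^\star]=\mathbb E(\alpha-\bar\ell)_+\ge\gamma$.

**Lemma 5 (A nearly optimal candidate).** *Under Assumption 2, suppose $\|\hat\ell_h-\bar\ell\|_\infty+1/T\le\epsilon\le\gamma/8$ for some $h$. For each $\delta\in[0,\gamma/2]$, some $a\in\Pi$ has*
$$\mu(a)\ge\delta,\qquad \theta(a)\ge H-C(\delta+\epsilon^2+1/T).$$

*Proof.* Let $a_\lambda$ be the rule with bandwidth $h$ and cutoff $\lambda$. Because of the term $\zeta/T$, rules at adjacent grid points differ with probability at most $1/T$. We have $\theta(a_\lambda)\le H$ for $\lambda\le\lambda^\star-\epsilon$, and $\theta(a_\lambda)\ge H$ for $\lambda\ge\lambda^\star+\epsilon$. So some grid point $\lambda_1$ within $2\epsilon$ of $\lambda^\star$ has $|\theta(a_{\lambda_1})-H|\le1/T$. This rule differs from $a^\star$ only where $|\bar\ell-\lambda^\star|\le3\epsilon$. By (12), $\mu(a_{\lambda_1})\ge-9\epsilon^2/\gamma-1/T$.

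Take a grid point $\lambda_0\in[\alpha+\gamma/4,\alpha+3\gamma/8]$. Its rule treats all units with $\bar\ell\le\alpha$, and only units with $\bar\ell\le\alpha+\gamma/2$. Hence $\mu(a_{\lambda_0})\ge\gamma/2$.

Let $\lambda$ be the largest grid point in $[\lambda_0,\lambda_1]$ with $\mu(a_\lambda)\ge\delta$. If $\lambda=\lambda_1$, we are done. Otherwise $\mu(a_\lambda)\le\delta+1/T$. Units treated by $a_{\lambda_1}$ but not by $a_\lambda$ have $\bar\ell\ge\alpha+\gamma/8$, so
$$\theta(a_{\lambda_1})-\theta(a_\lambda)\le\frac8\gamma\{\mu(a_\lambda)-\mu(a_{\lambda_1})\}\le C(\delta+\epsilon^2+1/T).\qquad∎$$

**Proof of Theorem 2.** The hypotheses give $\delta_{\rm h}\to0$. The events used below fail with total probability $O(\Lambda T^{-2})$, which contributes $o(1)$ to the regret. We prove (b) and (c) first. In (b) we may assume $s\le d$, since for $s>d$ we have $\mathcal H^s(L)\subset\mathcal H^d(CL)$ and $\rho_s=\rho_d$.

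*Step 1: the start-up succeeds.* Let $m_1$ be a constant such that $\bar\ell=\inf_{\mathcal G_{m_1}}r_g$ throughout $\mathcal P_s$. By (6), there is a fixed dyadic partition on whose cubes all these $r_g$, and hence $\bar\ell$, oscillate by at most $\gamma/6$. On each cube, choose a certificate that is $\gamma/6$-optimal at the center. Treat the cube if this certificate has risk at most $\alpha$ at the center. The resulting pair has $\mu(a,g)\ge\mathbb E(\alpha-\bar\ell)_+-\gamma/2\ge\gamma/2$, so it qualifies for large $T$. By Lemma 2, the algorithm never stops treating permanently, and reserve phase $i$ lasts at most $6m(2^i+5\kappa)+1$ rounds.

*Step 2: accuracy within a stage.* Take a dyadic $h\asymp n^{-1/(2s+d)}$. By Chernoff's bound, every cube of side $h$ contains at least $c_1nh^d$ pilot units. By Lemma 8, both $\|\hat\ell_h-\bar\ell\|_\infty+1/T$ and $\sup_x\{r_{\hat g^h_x}(x)-\bar\ell(x)\}$ are at most
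$$\epsilon=C\Lambda^2n^{-s/(2s+d)}.$$
Let $D=C\Lambda^5T^{\rho_s}$ for CATS and $D=C\Lambda^5T^{\rho'_s}$ for direct CATS. In both cases $T\epsilon^2\le D$, and in the second case $T\epsilon\le D$ as well. Apply Lemmas 3 and 4, using part (d) for CATS and part (c) for direct CATS. After enlarging the constant in $D$, each stage randomizes at most $D$ units, and for all $a$ and $I$,
$$\big|S(a,I)-|I|\mu(a)\big|\le D,\qquad \big|N(a,I)-|I|\theta(a)\big|\le D.\tag{13}$$

*Step 3: the reserves stay short.* Put $\delta_k=D/|I_k|$. By (13), $\mu(a^{(k+1)})\ge-\delta_k$. Each epoch, complete or not, therefore contributes at least $-3D$ to (5). Hence $W'\ge-\Lambda D$, and a stage with $2^i\ge\Lambda D$ lasts until $T$. By Step 1, all reserve phases together last at most $C\Lambda^2D$ rounds.

*Step 4: each epoch loses $O(D)$ treatments.* If $\delta_k\le\gamma/2$, the rule given by Lemma 5 with $\delta=\delta_k$ has $S(a,I_k)\ge0$. Since $\epsilon^2+1/T\le2\delta_k$, the choice of $a^{(k+1)}$ and (13) give
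$$\theta(a^{(k+1)})\ge H-C\delta_k .$$
If $\delta_k>\gamma/2$, this inequality is trivial. By (13) again, the rule of each epoch recommends at least $H$ times the epoch's length, minus $CD$.

There are at most $\Lambda^2$ epochs in all. Adding the reserve rounds and the randomized units gives $TH-R_T\le C\Lambda^2D$. This proves (b) and (c).

*Part (a).* Fix $\varepsilon>0$. Mix a nearly optimal rule with $\mathbf 1\{\bar\ell<\alpha\}$ to get a rule with $\theta>H-\varepsilon$ and $\mu>0$. Since $\mathcal G$ is countable, bounded convergence gives a measurable choice $g_x$ among finitely many certificates whose certified drift is still positive. Approximate this choice and the treatment probability by dyadic step functions in $L^1(P_X)$. We obtain a fixed step pair with $\theta>H-\varepsilon$ and positive certified drift. It qualifies for large $T$. By Lemma 2, $\theta(a^0)\ge H-\varepsilon-2\delta_{\rm h}$, $\mu(a^0,g^0)\ge1/m$, and the algorithm never stops treating permanently.

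Lemma 4(c) and Hoeffding's inequality give $S(a^0,I)\ge|I|/m-C\Lambda^2T^{2/3}$. So $a^0$ is eligible after every epoch longer than $C\Lambda^3T^{2/3}$. By Lemma 4(a), each epoch recommends at least $\theta(a^0)$ times its length, minus $C\Lambda^3T^{2/3}$. Each reserve round treats with conditional probability at least $\theta(a^0)-1/m$. By (7) and Lemma 4(b),
$$R_T\ge T\{\theta(a^0)-1/m\}-C\Lambda^5T^{2/3}-\Lambda n\ge T(H-\varepsilon)-o(T).\qquad∎$$

### A.4 Exact limits and minimax bounds

Given $P$, take the laws $\mathsf P_z$ of Lemma 1(b) with $\varepsilon=1/(2\sqrt T)$. In the *latent experiment*, every historical and online unit draws its own unobserved uniform $z$, and its outcomes and null indicator follow $\mathsf P_z$. Only one outcome per unit is revealed, so the observed data have the same law as under $P$.

Let $\tilde V_T$ be the number of false discoveries in this experiment. For $\lambda>\alpha$, define
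$$H_\lambda=\frac{\mathbb E(\lambda-\bar\ell)_+}{\lambda-\alpha},\qquad \Gamma_\lambda=\sum_t|\bar\ell(X_t)-\lambda|\,\big|A_t-\mathbf 1\{\bar\ell(X_t)\le\lambda\}\big|.$$
Lemma 1(b) and (8) give
$$\tilde V_T-\alpha R_T\ge(\lambda-\alpha)(R_T-TH_\lambda)+\Gamma_\lambda-\Omega,\qquad \Omega\ge0,\quad \mathbb E\Omega\le2\sqrt T.\tag{14}$$
Here $\Omega$ is $\varepsilon T$ plus the absolute values of two martingales, each with variance at most $T/4$. One centers $\tilde V_T$, and the other centers $\sum_t\{\lambda-\bar\ell(X_t)\}_+$.

**Lemma 6 (Hiding the latent variable).** *If $X$ is nonatomic under $P$, then for every procedure and every real function $\Psi$,*
$$\mathbb E\Psi(\tilde V_T,R_T)\le\sup_{P'}\mathbb E_{P'}\Psi(V_T,R_T),$$
*where the supremum is over stationary laws.*

*Proof.* Partition the covariate space into $M$ sets of equal probability, and draw independent uniform variables $z_1,\dots,z_M$. Let $P'$ have covariate law $P_X$ and conditional law $\mathsf P_{z_i}(\cdot\mid x)$ on the $i$th set. The experiment with this random stationary law can be coupled to equal the latent experiment unless two covariates fall in the same set. That event has probability at most $(T+n_{\rm hist})^2/M$. Let $M\to\infty$. ∎

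**Proof of Theorem 3.** The set of pairs $(\theta(a),\mu(a))$ is convex and compact. By the minimax theorem,
$$H(P)=\inf_{\nu>0}\mathbb E\{1+\nu(\alpha-\bar\ell)\}_+=\inf_{\lambda>\alpha}H_\lambda .$$
For (b), take expectations in (14), apply Lemma 6, and minimize over $\lambda$. For (a), suppose $r>H_\lambda$ for some $\lambda$. By (14),
$$\frac{\tilde V_T}{R_T\vee1}\ge\alpha+\frac{(\lambda-\alpha)(r-H_\lambda)}r-o_{\mathbb P}(1).$$
By Lemma 6, this contradicts the FDR bound. ∎

**Lemma 7 (Validity limits overshoot).** *Let $0\le V\le R\le T$ be random integers with $\mathbb E\{V/(R\vee1)\}\le\alpha$ or $\mathbb E(V-\alpha R)\le\sqrt T$. Suppose*
$$V-\alpha R\ge\varrho(R-TH)+\Xi-\Omega$$
*for constants $\varrho,H\in[\gamma,1]$ and random $\Xi,\Omega\ge0$. Then*
$$\mathbb E|R-TH|+\mathbb E\Xi\le C\{\mathbb E(TH-R)_++\mathbb E\Omega+\sqrt T\}.$$

*Proof.* Put $G_1=\varrho(R-TH)_++\Xi$ and $G_2=\varrho(TH-R)_++\Omega$, so that $V-\alpha R\ge G_1-G_2$. It suffices to prove $\mathbb EG_1\le C\,\mathbb EG_2+\sqrt T$. Under the second hypothesis this is immediate. Under the first it follows from
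$$\frac V{R\vee1}-\alpha\ge\frac{G_1-CG_2}{T}.$$
To check this when $R\ge TH/2$, note that the left side is at least $G_1/T-2G_2/(TH)$. When $R<TH/2$, the left side is at least $(G_1-G_2)/T-1$, and $1\le2G_2/(\varrho TH)$. ∎

Let a procedure be valid on stationary environments, and let $P\in\mathcal P_s$. By Lemma 6, the same validity bound holds in the latent experiment. Under (C), that experiment is itself a member of $\mathcal P_s$, so validity on $\mathcal P_s$ suffices. Apply Lemma 7 to (14) with $\lambda=\lambda^\star$, for which $H_{\lambda^\star}=H(P)$. We obtain
$$\mathbb E|R_T-TH(P)|+\mathbb E\Gamma_{\lambda^\star}\le C\{\mathrm{Reg}_T(P)+\sqrt T\}.\tag{15}$$

**Proof of Theorem 4.** Write $\mathfrak R=\sup_{\mathcal P_s}\mathrm{Reg}_T$.

*Step 1: a family of laws.* Let $\beta=\min(\alpha,1-\alpha)/2$. As in Gu et al. (2026), take $X$ uniform and $\ell_0(x)=\alpha+\beta(x_1-1/4)$. Let $\tau_*=1-\tau$ under (Q), and $\tau_*=1$ otherwise. For a small function $w$ supported in $\mathcal X_-=[0,1/4]^d$, define $P_w$ by conditionally independent outcomes:

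- $Y(1)$ equals $0$, $1/2$ or $1$ with probabilities $\ell_0(x)-\alpha/2$, $\alpha/2$ and $1-\ell_0(x)$.
- $Y(0)$ equals $1/2$ with probability $\tau_*\{\alpha/2-w(x)\}$, and $0$ otherwise.

Under (C) and (Q), $r_g$ equals $\ell_0-w$ for $c\in[0,1/2)$ and $\ell_0$ for $c\in[1/2,1)$, and is at least one for other $c$. Under (M), the choices $(k,c)=(0,1/2)$ and $(1/2,1)$ give the same two values and have $g(1)\le2$. No certificate goes below the Makarov bound. So for all three nulls,
$$\bar\ell=\ell_0-w_+ .$$
The oracle treats $\{x_1\le H\}$, where $\beta(H^2/2-H/4)=\int w_+$. For small $w$, therefore, $H(P_w)$ is a function of $\int w_+$ that equals $1/2$ at zero and has derivative in $[2/\beta,4/\beta]$. Also $\lambda^\star\ge\alpha+\beta/4$, and $\bar\ell\le\alpha$ on $\mathcal X_-$. Assumption 2 holds because $\mathbb E(\alpha-\bar\ell)_+\ge\beta/32\ge\gamma$ and $\mathbb P(|\bar\ell-\lambda^\star|\le\delta)\le4\delta/\beta$.

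Cut $\mathcal X_-$ into $K=(4h)^{-d}$ cubes of side $h$. Let $\psi_1,\dots,\psi_K$ be rescaled copies of one nonzero smooth $[0,1]$-valued bump, supported inside these cubes. The mass $\bar\psi=\int\sum_j\psi_j$ does not depend on $h$. We use
$$w=\epsilon\sum_j\omega_j\psi_j,\qquad \omega\in[-1,1]^K .$$
If $\epsilon\le c_0h^s$ for a small enough constant $c_0$, all these laws belong to $\mathcal P_s$.

Let $N_-$ count the online controls in $\mathcal X_-$. Then $\Gamma_{\lambda^\star}\ge\beta N_-/4$. Under the hypothesis of (a), inequality (15) gives, for all these laws,
$$\mathbb E_w|R_T-TH(P_w)|+\mathbb E_wN_-\le C(\mathfrak R+\sqrt T).\tag{16}$$

*Step 2: the bound $T^{2/3}$.* Take $K=1$ and compare $w=0$ with $w=T^{-1/3}\psi_1$. Only control outcomes in $\mathcal X_-$ distinguish them. By the chain rule, the Kullback–Leibler divergence between the two laws of the data is at most $CT^{-2/3}(n_{\rm hist}+\mathbb E_0N_-)$. If $\mathfrak R\le T^{2/3}$, this is at most a constant $C$ by (16). By the Bretagnolle–Huber inequality, the two error probabilities of any test then sum to at least $e^{-C}/2$.

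The two values of $TH$ differ by at least $c_1T^{2/3}$. Apply the last bound to the test that compares $R_T$ with their midpoint. Together with (16), this gives $\mathfrak R\ge c_1T^{2/3}$.

*Step 3: the bound $T^{(s+d)/(2s+d)}$.* Take $h\asymp T^{-1/(2s+d)}$, $\epsilon=c_0h^s$ and $k=\lceil\log T\rceil$. For $G\sim\mathrm{Bin}(2k,1/2)$, let $\nu_0$ and $\nu_1$ be the laws of $G/k-1$ given that $G$ is even and odd, respectively. Then
$$\int\varphi\,d(\nu_0-\nu_1)=2\cdot4^{-k}\sum_{i=0}^{2k}(-1)^i\binom{2k}i\varphi(i/k-1).$$
This is a finite difference of order $2k$, so it vanishes for polynomials of degree below $2k$. The second difference of $i\mapsto(i-k)_+$ is the indicator of $i=k-1$. For $\varphi(\omega)=\omega_+$, the display therefore has absolute value
$$2\cdot4^{-k}k^{-1}\binom{2k-2}{k-1}\ge c_1k^{-3/2}.$$

Draw the $\omega_j$ i.i.d. from $\nu_0$ or from $\nu_1$. Reveal both outcomes of all $T+n_{\rm hist}\le2T$ units, which can only help a test. The likelihood ratio of cube $j$ against $w=0$ is $\prod_i(1+\omega_j\chi_i)$, with the product over the units in that cube. Given the covariates and under $w=0$, the $\chi_i$ are independent, centered and bounded by $C\epsilon$.

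Expand the product. In the difference of the two mixtures, terms of degree below $2k$ cancel, and the remaining terms are orthogonal. The expected number of $r$-element sets of units in the cube is at most $(2Th^d)^r/r!$. For small $c_0$, the difference thus has mean square at most
$$4\sum_{r\ge2k}\frac{(CTh^d\epsilon^2)^r}{r!}\le\frac8{(2k)!}.$$
Given the covariates, both mixtures are products over cubes. Their total variation distance is therefore at most $K\sqrt{8/(2k)!}\to0$.

The means of $\int w_+$ under the two priors differ by at least $c_1\epsilon k^{-3/2}$. Its standard deviations are at most $\epsilon K^{-1/2}$, which is of smaller order. So the values of $TH(P_w)$ are separated by $c_1T\epsilon k^{-3/2}$ with probability tending to one, while no test based on $R_T$ distinguishes the priors. By (16), $\mathfrak R\ge c_1(\log T)^{-3/2}T^{(s+d)/(2s+d)}$. With Step 2, this proves (a).

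*Step 4: reactive environments.* Take $h\asymp T^{-1/(3s+d)}$, $\epsilon=c_0h^s$ and independent uniform signs $\omega_j$. Let $\hat\omega_{j,t}$ be the posterior mean of $\omega_j$ given the data observed before time $t$. Conditioning also on the procedure's private randomness does not change the posterior. Put $\hat w_t=\epsilon\sum_j\hat\omega_{j,t}\psi_j$.

Define a reactive environment as follows. Draw the historical sample from the Bayesian mixture. At time $t$, draw a uniform $z_t$, and generate the unit from the law $\mathsf P_{z_t}$ that Lemma 1(b) associates with $P_{\hat w_t}$. The outcome marginals are affine in $w$, so each observation has its Bayesian predictive law. By induction, the observed data have the same law as under the mixture of the $P_w$.

In this environment, the null probability at time $t$ is at least $\ell_0-|\hat w_t|-1/(2\sqrt T)$. Repeat the derivation of (14) with the score $\ell_0$ and $\lambda=\alpha+\beta/4$, for which $H_\lambda=1/2$. Write
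$$\Upsilon=\sum_t|\hat w_t(X_t)|,\qquad H_1=\frac12+\frac{\epsilon\bar\psi}{2\beta}.$$
We obtain
$$V_T-\alpha R_T\ge\frac\beta4(R_T-TH_1)+\frac{T\epsilon\bar\psi}8+\frac\beta4N_--\Upsilon-\Omega,\qquad \mathbb E\Omega\le2\sqrt T.$$

Except with prior probability $e^{-K/8}$, we have $\int w_+\ge\epsilon\bar\psi/4$ and hence $H(P_w)\ge H_1$. Thus $\mathbb E(TH_1-R_T)_+\le\mathfrak R+1$ for large $T$. Reactive validity and Lemma 7 give
$$T\epsilon+\mathbb EN_-\le C_1(\mathfrak R+\sqrt T+\mathbb E\Upsilon).\tag{17}$$

It remains to bound $\mathbb E\Upsilon$. The posterior is a product over cubes, and the martingale $\hat\omega_{j,t}$ moves only when a control outcome is observed in cube $j$. With $O=\mathbf 1\{Y=1/2\}$, such a move has conditional variance $\mathrm{Cov}(\omega_j,O)^2/\mathrm{Var}(O)\le C\epsilon^2$. Hence
$$\sum_j\mathbb E\hat\omega_{j,t}^2\le C\epsilon^2(n_{\rm hist}+\mathbb EN_-).$$
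By the Cauchy–Schwarz and arithmetic–geometric mean inequalities,
$$C_1\mathbb E\Upsilon\le CT\epsilon^2\sqrt{(n_{\rm hist}+\mathbb EN_-)/K}\le n_{\rm hist}+\mathbb EN_-+CT^2\epsilon^4/K.$$
These constants do not depend on $c_0$, and $T\epsilon^3/K\le Cc_0^3$. For small $c_0$, the last term is therefore at most $T\epsilon/2$. Substituting into (17) gives
$$T\epsilon/2\le C_1(\mathfrak R+\sqrt T)+n_{\rm hist}.$$
Since $T\epsilon\asymp T^{\rho'_s}$ and $\rho'_s>2/3$, this proves (b). ∎

## Appendix B. Certificate Estimators with Uniform Rates

**Lemma 8.** *Suppose Assumption 1 holds and $q\ge\lceil s\rceil-1$, with $m\ge m_0$ under (M). Fit the estimator of Section 3.1 to $k\le T$ i.i.d. units from the conditional law on a cube $Q$ of side $h$. With probability at least $1-Ce^{-\Lambda}$,*
$$\sup_{x\in Q}\{r_{\hat g_x}(x)-\bar\ell(x)\}\le Cm\big\{h^s+\sqrt{\Lambda/(k\vee1)}\big\}.$$
*If $k\ge C\Lambda$, the same bound holds for $\sup_Q|\hat\ell-\bar\ell|$.*

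*Proof.* For $k<C\Lambda$ the first claim follows from $r_g\le2m$, so assume $k\ge C\Lambda$. Let $\phi$ be the vector of monomials of degree at most $q$, in coordinates that map $Q$ to the unit cube. The rescaled covariate density is at least $c_X/C_X$, so $\mathbb E\phi\phi^\top$ has eigenvalues bounded away from zero. By Hoeffding's inequality applied entrywise, so does the empirical Gram matrix.

By (6) and Taylor's theorem, every $r_g$ with $g\in\mathcal G_m$ is within $Cmh^s$ on $Q$ of a polynomial of degree at most $q$. The normal equations give
$$\sup_Q|\hat r_g-r_g|\le Cmh^s+C\max_l\Big|\frac1k\sum_i\phi_l(X_i)\{e_i(g)-r_g(X_i)\}\Big|.$$
By (6), the last average is a mixture, of total mass at most $1+m$, of the processes
$$c\mapsto\frac1k\sum_i\phi_l(X_i)\big[2Z_i\mathbf 1\{Y_i(1)\le c\}-F_1(c\mid X_i)\big]$$
and their analogues for $2(1-Z_i)\mathbf 1\{Y_i(0)>c\}$.

Condition on the covariates, symmetrize, and sort the outcomes. The supremum over $c$ is then bounded by a maximum of Rademacher partial sums. By Doob's inequality, the expected supremum of the original process is at most $8/\sqrt k$. By the bounded-differences inequality, the supremum is at most $C\sqrt{\Lambda/k}$ except with probability $e^{-\Lambda}$.

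Hence $|\hat r_g(x)-r_g(x)|\le Cm(h^s+\sqrt{\Lambda/k})$, uniformly over $g\in\mathcal G_m$ and $x\in Q$. Both claims follow, because $\bar\ell=\inf_{\mathcal G_m}r_g$ and $\hat g_x$ minimizes $\hat r_g(x)$ to within $1/T$. ∎
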